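# The Two Hierarchical Discrete Pursuit Automata: A Sharp Accuracy Ceiling for Leader-Path Updates That Selected-Path Updates Can Break

Claude

*Autonomous unpublished manuscript*

***Abstract*— The hierarchical discrete pursuit automaton (HDPA) places $R=2^K$ actions at the leaves of a binary tree. The paper that introduced it contains two different update rules. Its algorithm updates the path to the *leader*, the action with the best estimate, whereas its convergence proof updates the path to the action just *selected*. We ask whether the difference matters. We take stationary Environments with reward probabilities in $[\eta,1-\eta]$ and stop when the leader's probability reaches a threshold. Accuracy is measured by the exponential rate at which the error probability decays as the resolution tends to infinity. For the leader-path rule, this exponent is $O(\log R/(R\log\log R))$ whenever the best action is unique, for every order of the leaves, and this order is attained. With fixed reward gaps, the tree therefore improves on the flat pursuit automaton by a factor of at most $O(\log R/\log\log R)$. For the selected-path rule, we determine the exponent of every wrong action up to factors depending only on $\eta$. It is always at least a constant times the leader-path exponent, and typical runs are longer by a factor of at most $O(\log R)$. In a suitably ordered Environment, as $\epsilon\to0$, error probability $\epsilon$ takes $O(\log^3R\,\log(1/\epsilon))$ iterations under the selected-path rule, but at least $R^{1-o(1)}\log(1/\epsilon)$ under the leader-path rule.**

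***Index Terms*— Error exponents, hierarchical discrete pursuit, large deviations, learning automata (LA).**

## I. Introduction

A learning automaton repeatedly selects one of $R$ actions, receives a reward or a penalty from a random Environment, and tries to settle on the action that is rewarded most often. A pursuit automaton estimates each reward probability and moves its action probabilities toward the action with the largest estimate. We call that action the *leader*.

The HDPA of Omslandseter, Jiao, Zhang, Yazidi, and Oommen [1] arranges two-action pursuit automata in a binary tree. After a reward, the automata on one root-to-leaf path are updated. There are two natural choices for this path, and both occur in [1].

1) Algorithm 1 of [1] updates the path to the leader, whichever action earned the reward.
2) The calculations in Section IV of [1] update the path to the selected action. For example, in the proof of Theorem 3 there, the expectation of $p_{21}(t+1)$ contains the terms $p_{12}p_{23}p_{21}+p_{12}p_{24}p_{21}$. These say that a node is unchanged whenever the selected action lies in the other half of the tree, wherever the leader is.

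We call the first machine $\mathsf L$, the second $\mathsf S$, and the classical flat discretized pursuit automaton $\mathsf F$.

### A. Goal of This Article

Our goal is to find out whether $\mathsf L$ and $\mathsf S$ learn equally well. Both are $\epsilon$-optimal, so a finer criterion is needed. At resolution $N$, each machine errs with probability roughly $e^{-IN}$, and we compare the exponents $I$.

A simple Environment shows the answer. Give one action reward probability $3/4$, give $1/2$ to the other actions in a subtree of $\sqrt R$ leaves around it, and give $1/4$ to the rest. For large even $K$ we prove that

$$I_{\mathsf F}\asymp\frac1R,\qquad I_{\mathsf L}\asymp\frac{\log R}{R\log\log R},\qquad I_{\mathsf S}\asymp\frac1{\sqrt R}.$$

Moreover, $\mathsf L$ exceeds the middle order in no Environment that has a unique best action and reward probabilities in $[\eta,1-\eta]$. In contrast, $I_{\mathsf S}$ can have order $1/\log^2R$.

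### B. Organization of This Article

Section II reviews earlier work and lists our contributions. Section III defines the machines, and Section IV contains the theorems and proofs. Section V compares the machines, and Section VI concludes.

## II. Earlier Results on Accuracy in Pursuit LA

### A. Flat Pursuit

Discretized pursuit is due to Oommen and Lanctôt [2]. Rajaraman and Sastry [3] gave finite-time bounds. Martin and Tilak [4] pointed out a gap in the traditional convergence argument for pursuit schemes, and Zhang *et al.* [5], [6] gave corrected analyses of the discretized machine. These results supply learning parameters that suffice for a prescribed accuracy.

### B. Hierarchies and the Order of the Actions

Updating only the selected path goes back to Thathachar and Ramakrishnan [7]. Armstrong [8] has recently studied that architecture for rules other than pursuit. Hierarchical pursuit schemes were proposed by Papadimitriou [9], by Yazidi *et al.* [10], and in [1], where the HDPA is conjectured to be at a speed/accuracy limit that is hard to beat.

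The closest work to ours is [11], which speeds up the HDPA by ordering the actions along the leaves. We know of no published bound on what such an ordering can gain, and of no comparison of the two update paths.

### C. Error Exponents

For a fixed allocation of samples, Glynn and Juneja [12] expressed the exponent of a wrong selection as the cheapest way to bring estimates to a common level. Our functional $\Phi_j$ below is a quadratic version of this idea. Wang, Tzeng, and Proutiere [13] bound error probabilities under adaptive sampling by combining deviations of the sample counts with deviations of the estimates, as we do in Theorem 4. We also use the standard change-of-measure method of Lai and Robbins [14].

The contributions of this article, under the assumptions of Section III, are as follows.

1) We prove a ceiling on the accuracy of $\mathsf L$ that holds for every order of the leaves (Theorem 5), and show that it is sharp (Theorem 6).
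2) We determine the exponent of every wrong action under $\mathsf S$, up to constant factors (Theorem 4).
3) We deduce that $I_{\mathsf S}/I_{\mathsf L}$ is always at least a constant and can be exponential in the depth of the tree (Section V).

### D. Roadmap

Under $\mathsf S$, a node changes only when it is visited. It therefore cannot reject a subtree without sampling that subtree many times.

Under $\mathsf L$, a node can finish learning while it is almost never visited. This happens if the root is held against it, which requires a leader in the opposite half of the tree. A single overestimated leader would soon be sampled heavily and found out. However, a reign of $sN$ updates multiplies a leader's probability by only about $(1+s)^K$, so reigns with $s$ of order $(\ln K)/K$ are cheap. A *relay* of about $K/\ln K$ such leaders can hold the root for as long as is needed. This number of leaders is the factor that appears in the ceiling.

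## III. Description of the Machines

### A. Structure

There are $R=2^K$ actions, with $K\ge2$. Each selection of action $k$ is rewarded independently with probability $d_k\in[\eta,1-\eta]$, where $\eta\in(0,1/2)$ is fixed. As in [1], the estimate of $d_k$ is

$$\hat d_k=\frac{1+\text{number of rewards of }k}{2+\text{number of selections of }k}.$$

The leader is the leftmost action with the largest estimate.

In $\mathsf L$ and $\mathsf S$, each internal node holds a probability vector over its two children, initially $(1/2,1/2)$. An action is selected by descending from the root. We write $\pi_v$ for the current probability of reaching the node or action $v$. Machine $\mathsf F$ stores the action probabilities directly, starting from $\pi_k=1/R$.

### B. Update Rules

The parameters are an integer resolution $N$, the step $\Delta=1/(2N)$, and a threshold $T\in[3/4,1]$. In each *iteration*, the machine selects an action and revises its estimate. After a penalty, nothing else changes. After a reward, it performs an *update*.

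- **$\mathsf L$:** Each node on the path to the leader adds $\Delta$ to the probability of the child above the leader.
- **$\mathsf S$:** Each node on the path to the selected action adds $\Delta$ to the probability of the child whose subtree contains the larger maximum estimate. Ties go to the left.
- **$\mathsf F$:** Each action other than the leader loses $1/(RN)$, down to a minimum of zero. The leader takes the remainder.

Node probabilities are capped at $1$, and the other child receives the complement. A node is *saturated* toward a child that has probability $1$. As in Step 4 of Algorithm 1 of [1], later updates can move it back.

The machine stops, and outputs the leader, at the first update after which the leader has probability at least $T$. The experiments in [1] stop when any action reaches $T$. The two conventions coincide for $\mathsf L$ when $T=1$, and Theorem 5 holds under either one.

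All three machines stop almost surely. To see this, start from any state and suppose that every iteration is rewarded. Suppose also that each iteration selects the leader if possible, and otherwise a selectable action whose path follows the leader's for as long as possible. The lead can then pass only to the selected action. Within $K$ iterations the leader is selectable, and within $RN$ more the machine stops. The probability of this scenario is bounded below uniformly in the starting state.

### C. Notations and Definitions

1) $h(j,k)$ is the height of the lowest common ancestor of $j$ and $k$. Thus $h(j,j)=0$, and siblings have $h=1$.
2) $r_j$ is the number of actions $k$ with $d_k>d_j$.
3) $\pi^{(n)}$ is the value of $\pi$ after $n$ updates.
4) $Y_v$ is the number of visits to $v$ so far. The *exposure* $\Lambda_v$ is the sum of $\pi_v$ over the iterations so far. At update number $n$ we have $\Lambda_v\ge\sum_{i<n}\pi_v^{(i)}$.
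5) Action $k$ is *$\gamma$-misjudged* when $|\hat d_k-d_k|\ge\gamma$.

The constants $c,C>0$ depend only on $\eta$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. In the proofs, $N\to\infty$ with everything else fixed, and $O(\cdot)$ and $o(\cdot)$ refer to this limit.

For a machine $\mathsf X$, consider the sequence

$$-\frac1N\ln\Pr\{\mathsf X\text{ stops at }j\}.$$

We write $I_{\mathsf X}(j)\ge x$ if its limit inferior is at least $x$, and $I_{\mathsf X}(j)\le x$ if its limit superior is at most $x$. The symbol $I_{\mathsf X}$ refers in the same way to stopping at some suboptimal action.

For an action $j$ and positive weights $w$, put

$$\Phi_j(w)=\min_{d_j\le x\le\max_kd_k}\Big\{w_j(x-d_j)^2+\sum_{k\ne j}w_k(d_k-x)_+^2\Big\}.$$

Each machine has lower weights $w$ and upper weights $\bar w$, given in Table I.

**TABLE I. Weights relative to an action $j$, with $k\ne j$**

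| Machine | $w_j=\bar w_j$ | $w_k$ | $\bar w_k$ |
|---|---|---|---|
| $\mathsf F$ | $1$ | $1/R$ | $1/R$ |
| $\mathsf S$ | $1$ | $2^{-h(j,k)}$ | $2^{-h(j,k)}$ |
| $\mathsf L$ | $1/K$ | $1/R$ | $2^{-h(j,k)}$ |

## IV. Proof of the Accuracy Bounds

We first bound the exposures from below and bound the probability of misjudging well-exposed actions. Together with a description of typical runs, this settles $\mathsf F$ and $\mathsf S$. We then treat $\mathsf L$ by the relay.

### A. Moderation Property

*Lemma 1:* Under $\mathsf L$, fix an action $k$ and $n\le N$. Let $n_i$ count those of the first $n$ updates whose leader shares the first $i$ edges of its path with $k$. Then

$$R\pi_k^{(n)}\ge\Big(1-\frac nN\Big)\prod_{i=1}^K\Big(1+\frac{n_i}N\Big).\tag{1}$$

Under both $\mathsf L$ and $\mathsf F$, every action has exposure at least $N/(8R)$ at each update numbered $N/4$ or higher. No machine stops in fewer than $N/2$ updates.

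*Proof:* Put $n_0=n$. The cap plays no role in the first $N$ updates, so twice the probability of the $i$th edge on the path to $k$ equals

$$1+\frac{n_i}N-\frac{n_{i-1}-n_i}N\ \ge\ \Big(1+\frac{n_i}N\Big)\Big(1-\frac{n_{i-1}-n_i}N\Big).$$

Multiplying over $i$ and using $\prod(1-a_i)\ge1-\sum a_i$ gives (1).

In particular, $R\pi_k^{(n)}\ge1-n/N$, which also holds for $\mathsf F$ by definition. Summing over $n<N/4$ gives the exposure bound. Finally, a node needs $N/2$ updates to reach probability $3/4$. An action of $\mathsf F$ needs at least $N(3R/4-1)/(R-1)\ge N/2$. ■

*Theorem 1:* For each machine and each $j$, the probability of stopping at $j$ with $\Lambda_k<cNw_k$ for some $k$ is $O(e^{-cN})$.

*Proof:* For $\mathsf L$ and $\mathsf F$, Lemma 1 covers all $k\ne j$. Under $\mathsf L$, an update changes $\pi_j$ by at most $K/(2N)$. Since $\pi_j\ge3/4$ at the stop, we had $\pi_j\ge1/2$ before each of the last $\lfloor N/(2K)\rfloor$ updates. For large $N$, it follows that

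$$\Lambda_j\ge N/(5K)\quad\text{whenever }\mathsf L\text{ stops at }j.\tag{2}$$

Under $\mathsf F$, an update changes $\pi_j$ by at most $1/N$, and the same argument gives $\Lambda_j\ge N/10$.

Now consider $\mathsf S$. Let $v$ be the lowest common ancestor of $j$ and $k$, or the parent of $j$ if $k=j$, and let $h$ be its height. If the machine stops at $j$, then $v$ has been updated at least $N/2$ times. Hence it has been visited at least $\nu=\lfloor N/20\rfloor$ times.

During the first $\nu$ visits to $v$, every probability at or below $v$ is at most $2/3$. Let $g_s$ count the internal nodes on the path from $v$ to $k$ through which the $s$th visit passes. Given the past, $\Pr\{g_s>i\}\le(2/3)^i$, so the conditional mean of $(5/4)^{g_s}$ is at most $5/2$. Therefore

$$\Pr\{g_1+\dots+g_\nu>N/2\}\le(5/2)^{N/20}(4/5)^{N/2}\le e^{-N/20}.$$

Outside this event, the nodes on that path receive at most $N/2$ updates in total up to the $\nu$th visit. Each update lowers twice an edge probability by at most $1/N$. Thus $\pi_k\ge2^{-h-1}\pi_v$ throughout this period.

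Finally, $\exp(Y_v-(e-1)\Lambda_v)$ is a supermartingale. The probability that the $\nu$th visit occurs with $\Lambda_v<\nu/4$ is therefore at most $e^{-\nu/2}$. Outside both exceptional events, $\Lambda_k\ge\nu2^{-h}/8$. A union bound over $k$ finishes the proof. ■

### B. Marginality Property

The costs of misjudging different actions add up, even if the misjudgments occur at different times.

*Theorem 2:* Fix a set $A$ of actions, and numbers $\gamma_k\in[0,1]$ and $\lambda_k\ge0$. For any of the machines, the probability that each $k\in A$ is $\gamma_k$-misjudged at some time when $\Lambda_k\ge\lambda_k$ is at most

$$(2e^4)^R\exp\Big(-\frac12\sum_{k\in A}\lambda_k\gamma_k^2\Big).$$

*Proof:* At the cost of a factor $2^R$, fix the sign $\sigma_k$ of each misjudgment. Let $X_k$ be the number of rewards of $k$ minus $d_kY_k$. Since $\hat d_k-d_k=(X_k+1-2d_k)/(Y_k+2)$, a misjudgment of sign $\sigma_k$ implies $\sigma_kX_k\ge\gamma_kY_k-1$. Define

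$$Z_k=4\gamma_k(\sigma_kX_k-\gamma_kY_k)+\tfrac12\gamma_k^2\Lambda_k,$$

and freeze $Z_k$ the first time that such a misjudgment holds with $\Lambda_k\ge\lambda_k$.

Hoeffding's lemma [15] states that $Ee^{\theta U}\le e^{\theta^2/8}$ for a centered variable $U$ with range of length $1$. A selection of $k$ therefore multiplies $\exp(4\gamma_k(\sigma_kX_k-\gamma_kY_k))$ by a factor of mean at most $e^{-2\gamma_k^2}\le1-\gamma_k^2/2$.

Only one action is selected per iteration. Let $y$ be the sum of $\pi_k\gamma_k^2/2$ over the unfrozen $k\in A$. An iteration then multiplies $\exp(\sum_AZ_k)$ by a factor of conditional mean at most $(1-y)e^y\le1$, so this process is a supermartingale starting at $1$. On the event in question, $\sum_AZ_k$ eventually reaches $\sum_A(\lambda_k\gamma_k^2/2-4)$. The maximal inequality gives the bound. ■

### C. $\epsilon$-Optimality and Typical Runs

*Theorem 3:* Suppose that $j$ is the unique best action. With probability tending to $1$, each machine stops at $j$ and selects each action $k$ at most $C\bar w_kN$ times. It does so within $2N/\eta$ iterations for $\mathsf L$ and $\mathsf F$, and within $2KN/\eta$ iterations for $\mathsf S$. Of the assumption $d_k\in[\eta,1-\eta]$, only $d_k\ge\eta$ is needed.

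*Proof:* Let $n_*=\lceil\sqrt N\rceil$. During the first $n_*$ updates, every $\pi_k$ is $1/R+o(1)$, so all exposures reach $\sqrt N/(2R)$. By Theorem 2, applied to each action separately, $j$ is the leader from then on with probability tending to $1$. We work on this event.

Machines $\mathsf L$ and $\mathsf F$ then stop within $N+o(N)$ updates. Under $\mathsf S$, a node above $j$ is permanently saturated once it has been updated $N+2n_*$ times. When the top $i$ nodes above $j$ are saturated, the next one takes part in every update. Hence $\mathsf S$ stops within $K(N+2n_*)$ updates.

We now use the fact that a martingale with bounded increments is $o(N)$ in probability, uniformly over $O(N)$ steps. Each iteration is rewarded with conditional probability at least $\eta$, which gives the bounds on the number of iterations. The same fact gives $Y_k=\Lambda_k+o(N)$.

Under $\mathsf F$ and $\mathsf L$, we have $\pi_k\le\bar w_k+o(1)$ throughout for $k\ne j$, which bounds $Y_k$. The bound on $Y_j$ is immediate for $\mathsf F$. For $\mathsf L$, we have $\pi_j^{(n)}\le(\frac12+\frac n{2N})^K$. Comparing all iterations with the rewarded ones gives

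$$\eta\Lambda_j\le\sum_n\pi_j^{(n)}+o(N)\le\frac{2N}{K+1}+o(N).$$

Under $\mathsf S$, a node is visited at most $2N/\eta$ times before it has been updated $N+2n_*$ times. Every update of the parent of $j$ also updates all its ancestors. The machine has therefore stopped by the time the parent has had that many updates, and so $Y_j\le2N/\eta$.

For $k\ne j$, let $v_0,\dots,v_{h-1}=k$ be the path to $k$ strictly below the common ancestor, where $h=h(j,k)$. Visits to $v_0$ cease when the common ancestor saturates, so $Y_{v_0}\le2N/\eta$. After $y$ visits, a node gives either child probability at most $\min\{1,(1+y/N)/2\}$. Hence

$$\frac{Y_{v_{i+1}}}N\le f\Big(\frac{Y_{v_i}}N\Big)+o(1),\qquad f(y)=\int_0^y\min\Big\{1,\frac{1+z}2\Big\}\,dz.$$

For $y\ge1$ we have $f(y)=y-1/4$, so the iterates of $f$ from $2/\eta$ reach $[0,1]$ within $8/\eta$ steps. On $[0,1]$ we have $f(y)=\frac y2(1+\frac y2)\le\frac34y$. After $i$ further steps, the iterate is thus at most

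$$2^{-i}\prod_{l\ge0}\Big(1+\tfrac12\big(\tfrac34\big)^l\Big)\le e^22^{-i}.$$

Since $f$ is increasing and continuous, $Y_k\le C2^{-h}N$. ■

### D. Exponents of the Flat and Selected-Path Machines

*Theorem 4:* For each machine and each action $j$,

$$c\,\Phi_j(w)\le I_{\mathsf X}(j)\le C\,\Phi_j(\bar w).$$

In particular, for every Environment and every order of the leaves,

$$I_{\mathsf S}(j)\asymp\min_{x\ge d_j}\Big\{(x-d_j)^2+\sum_{k\ne j}2^{-h(j,k)}(d_k-x)_+^2\Big\}.\tag{3}$$

*Proof:* For the lower bound, choose $x_0\in[d_j,\max_kd_k]$ such that

$$w_j(x_0-d_j)^2=\sum_{k\ne j}w_k(d_k-x_0)_+^2=:\phi.$$

Such a point exists by continuity, and $\Phi_j(w)/2\le\phi\le1$. Suppose that the machine stops at $j$. If $\hat d_j\ge x_0$, then $j$ is $(x_0-d_j)$-misjudged. Otherwise all estimates are below $x_0$, so every $k$ with $d_k>x_0$ is $(d_k-x_0)$-misjudged. By Theorems 1 and 2, each alternative has probability $O(e^{-cN\phi})$.

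For the upper bound, let $x$ attain $\Phi_j(\bar w)$ and let $0<\xi<\eta$. Let $Q$ be the law of the run in the Environment with $d'_j=x+\xi$ and $d'_k=\min\{d_k,x\}$ for $k\ne j$. Action $j$ is the unique best action there, so Theorem 3 applies.

Under $Q$, each selection of $k$ adds to the log-likelihood ratio a bounded term. Its mean is the Bernoulli divergence

$$D_k\le\frac{(d'_k-d_k)^2}{d_k(1-d_k)}\le\frac2\eta(d'_k-d_k)^2.$$

With $Q$-probability tending to $1$, the machine stops at $j$ with log-likelihood ratio at most $CN\sum_k\bar w_kD_k+o(N)$. In the original Environment, consequently,

$$\Pr\{\text{stop at }j\}\ge(1-o(1))\exp\Big(-CN\sum_k\bar w_kD_k-o(N)\Big).$$

Let $N\to\infty$ and then $\xi\to0$. ■

### E. Relay Property of the Leader-Path Machine

The upper weights of $\mathsf L$ depend on the order of the leaves, but its lower weights do not. The next theorem, our main result, limits what the order can contribute.

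*Theorem 5:* For every Environment, every order of the leaves, and every action $j$,

$$I_{\mathsf L}(j)\le C\,\frac{r_j+K/\ln K}R.$$

In particular, if the best action is unique, then $I_{\mathsf L}\le CK/(R\ln K)$.

*Proof:* The second claim follows from the first by taking $j$ to be a second-best action.

Let $G=\{k:d_k>d_j\}$ and $r=|G|$. Let $m=2^b$ satisfy $4K/\ln K\le m<8K/\ln K$, and put $\beta=15(r+m)/R$. We show that $I_{\mathsf L}(j)\le C\beta$. If $\beta>1/2$, this follows from Theorem 4, because $\Phi_j(\bar w)\le1$. Assume therefore that $\beta\le1/2$, so that $R\ge30m$.

We construct runs that stop at $j$ and whose main unlikely feature is that they avoid a set of actions of total probability at most $\beta$.

**Step 1: The runners.** Let $H$ be the half of the tree containing $j$, and let $H'$ be the other half. Divide $H'$ into $m$ subtrees of $R/(2m)$ leaves, called *lanes*. Number them so that the path from the top of $H'$ to lane $i$ spells the binary digits of $i$, least significant digit first. At any node of $H'$ above the lanes, the lanes below it then lie alternately to its left and right when taken in order.

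Choose one leaf in each lane, its *runner*, by always descending to a child whose subtree contains no more members of $G$ than its sibling's.

**Step 2: The schedule.** We prescribe the leader in blocks of $\lfloor N/R\rfloor$ updates.

- Phase 1 consists of $R-1$ blocks led by runners.
- Phase 2 consists of $R+1$ pairs of blocks. In each pair, $j$ leads the first block and a runner leads the second.
- In Phase 3, $j$ leads until the machine stops.

There are $2R$ runner blocks. Runner $0$ takes the first $2R/m$ of them, runner $1$ takes the next $2R/m$, and so on.

**Step 3: Steering.** We define an auxiliary law $Q$ on runs. It maintains a set $V$ of *held* actions, initially consisting of $G$, $j$, and the runners.

In a *free* iteration, the action is drawn from $\pi$ conditioned to avoid $V$, and the response has its true law. In a *forced* iteration, both the action and the response are prescribed. Let $M=\lceil N^{2/3}\rceil$. To *retire* an action means to force $M$ penalties on it and, unless it belongs to $G$, to exclude it from $V$ thereafter. Penalties do not change $\pi$. The run proceeds as follows.

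1) At the start, retire every action except $j$ and the runners.
2) Whenever the schedule calls for a new leader, force rewards on it until it has at least $1/\eta$ rewards and more than any other held action. Then retire the previous leader if it is a runner with no blocks left.
3) Carry out each block by free iterations, until $\lfloor N/R\rfloor$ of them have been rewarded.
4) At the start of Phase 3, after applying 2), force $M$ further rewards on $j$ and remove it from $V$. Continue with free iterations.

Each use of 2) after the first raises the largest reward count among the held actions by one. Hence 2) forces only $O(1)$ rewards in total, and the whole run has $O(N^{2/3})$ forced iterations.

Abandon the construction if $\lfloor7N/\eta\rfloor$ free iterations yield fewer than $6N$ rewards. Abandon it also if, for some $k$, the number of free rewards of $k$ ever differs from $d_k$ times its number of free selections by more than $N^{0.6}$. By the law of large numbers and Kolmogorov's inequality, abandonment has $Q$-probability $o(1)$.

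For large $N$, the following hold as long as the construction is not abandoned.

- A retired action outside $G$ has estimate below $d_k\le d_j$, since its $M$ penalties outweigh the fluctuation $N^{0.6}$.
- A retired action in $G$ has estimate $o(1)$.
- In Phases 1 and 2, the unretired actions have no penalties. The scheduled leader has the most rewards among them, and its estimate exceeds $1-\eta$.
- In Phase 3, all actions except $j$ are retired, and $\hat d_j>d_j$.

Thus the leader follows the schedule. The forced rewards in 2) add $O(1)$ updates, each led by the outgoing or the incoming leader. Those in 4) are led by $j$.

**Step 4: The half $H$.** In Phase 1, the root's probability of $H$ falls from $1/2$ to $1/(2R)+o(1)$, and the distribution inside $H$ stays uniform. In Phase 2, the root's probability of $H$ oscillates between $1/(2R)+o(1)$ and $1/R+o(1)$.

By the end of Phase 2, $j$ has led at least $N$ updates, and no other leaf of $H$ has ever led. All nodes of $H$ above $j$ are therefore saturated toward $j$, and the other leaves of $H$ have probability zero in Phase 3. At every free iteration we thus have

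$$\pi(V\cap H)\le(r+2)/R.$$

**Step 5: The half $H'$.** Each runner leads $2N/m+O(1)$ updates in total, which move a node by $1/m+o(1)$. Above the lanes, successive runners push each node in opposite directions. Hence every probability in $H'$ stays within $1/m+o(1)$ of $1/2$. Since $2b\le m$, each lane has probability at most

$$\big(\tfrac12+\tfrac1m+o(1)\big)^b\le\frac{e^{2b/m}}m+o(1)\le\frac3m.$$

A runner that has not yet led has an untouched lane, so its probability is at most $6/R$. Every leaf of $H'$, including the current runner, has probability at most

$$\frac6R\Big(1+\frac2m+o(1)\Big)^K\le\frac{7\sqrt K}R,$$

because $2K/m\le\frac12\ln K$.

Inside a lane, probability moves only toward children containing no more members of $G$ than their siblings. By induction up the runner's path, the conditional probability of $G$ in a lane never exceeds the fraction of its leaves that lie in $G$. Hence $\pi(G\cap H')\le6r/R$.

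A runner that has finished is held only if it lies in $G$. Since $\sqrt K\le m$, at every free iteration

$$\pi(V)\le\frac{(r+2)+6m+7\sqrt K+6r}R\le\beta.$$

**Step 6: The probability of these runs.** No action reaches probability $3/4$ before Phase 3, and only $j$ can do so afterward. In Phase 3, the root saturates within $2N$ updates. The machine therefore stops at $j$ after fewer than $6N$ free rewards, and so after at most $7N/\eta$ free iterations.

Compare the true probability of such a run with its $Q$-probability. A free iteration contributes the factor $1-\pi(V)\ge e^{-2\beta}$. A forced iteration contributes at least $\eta$ times the probability of the prescribed action. By Steps 4 and 5, this is bounded below independently of $N$. Summing over the runs that are not abandoned gives

$$\Pr\{\mathsf L\text{ stops at }j\}\ge(1-o(1))\exp\Big(-\frac{14\beta}\eta N-O(N^{2/3})\Big).$$

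Thus $I_{\mathsf L}(j)\le14\beta/\eta$. ■

### F. Sharpness of the Ceiling

*Theorem 6:* There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, and let $B$ be the leaf set of a subtree, with $K\le|B|\le\sqrt R$. Suppose that an action $a\in B$ exceeds every other action by at least $\delta>0$ in reward probability. Suppose also that every action in $B$ exceeds every action outside $B$ by at least $\delta$. Then

$$I_{\mathsf L}\ge c\,\delta^2\frac K{R\ln K}.$$

*Proof:* Here "misjudged" means $(\delta/2)$-misjudged, and $K_0$ is taken large enough for the inequalities below. Consider a run that stops at some $j\ne a$. Since $(7/8)^K<3/4$, it has more than $3N/4$ updates.

Consider the updates numbered in $(N/4,N/2]$. Either at least $N/10$ of them are led from inside $B$, or at least $N/10$ are led from outside $B$. At all of these updates, every exposure is at least $N/(8R)$ by Lemma 1.

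*Case 1: At least $N/10$ are led from inside $B$.* The root of $B$ has depth at least $K/2$. By (1), $R\pi_a^{(n)}\ge1.1^{K/2}/4$ for $N/2\le n\le3N/4$. At the stop, therefore,

$$\Lambda_a\ge1.1^{K/2}N/(20R)\ge KN/R.$$

By (2), we also have $\Lambda_j\ge KN/R$. Since $\hat d_j\ge\hat d_a$, one of $a$ and $j$ is misjudged.

*Case 2: One of these updates has a leader outside $B$ that is not misjudged.* At that moment all actions of $B$ are misjudged. Their exposures total at least $KN/(8R)$.

*Case 3: At least $N/10$ of these updates have a misjudged leader.* This holds whenever Cases 1 and 2 fail. If these leaders include at least $K/(100\ln K)$ distinct actions, their exposures when misjudged total at least $NK/(800R\ln K)$.

Otherwise, one action $k$ is the misjudged leader at least $2sN$ times, where $s=5(\ln K)/K\le1$. Once it has led $sN$ times, and up to update $N/2$, (1) gives

$$R\pi_k\ge(1+s)^K/2\ge K^{5/2}/2.$$

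At least $sN/2$ further updates occur before the last of these leads. At that last lead, $k$ is misjudged with $\Lambda_k\ge sNK^{5/2}/(4R)\ge KN/R$.

In every case, an event covered by Theorem 2 occurs, with $\gamma_k=\delta/2$, with each $\lambda_k\in\{N/(8R),KN/R\}$, and with $\sum\lambda_k\ge NK/(800R\ln K)$. The number of such events does not depend on $N$, so a union bound completes the proof. ■

## V. Comparison of the Machines

The comparisons below follow from the theorems; no simulations are used. We repeatedly use the fact that, for positive $w,w',\delta$,

$$\min_y\{wy^2+w'(\delta-y)_+^2\}=\frac{ww'}{w+w'}\,\delta^2\ge\frac{\delta^2}2\min\{w,w'\}.\tag{4}$$

### A. Arbitrary Orders of the Leaves

*Corollary 1:* For every Environment and every action $j$, we have $I_{\mathsf S}(j)\ge cI_{\mathsf L}(j)$ and $I_{\mathsf S}(j)\ge cI_{\mathsf F}(j)$.

*Proof:* The lower weights of $\mathsf S$ are at least the upper weights of the other two machines. Apply Theorem 4. ■

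*Corollary 2:* Suppose that distinct reward probabilities differ by at least $\delta$. Then, for every order of the leaves,

$$c\delta^2\min\Big\{\frac1K,\frac{r_j}R\Big\}\le I_{\mathsf L}(j)\le C\min\Big\{\frac1K,\frac{r_j+K/\ln K}R\Big\},$$

while $c\delta^2r_j/R\le I_{\mathsf F}(j)\le Cr_j/R$.

*Proof:* The lower bounds follow from Theorem 4 and (4). For the upper bounds, take $x=\max_kd_k$ in $\Phi_j$ for $\mathsf L$, take $x=d_j$ for $\mathsf F$, and use Theorem 5. ■

For fixed $\delta$, this determines $I_{\mathsf L}(j)$ up to constants whenever $r_j\ge K/\ln K$. The answer does not depend on where the actions are placed. Also $I_{\mathsf L}/I_{\mathsf F}\le CK/(\delta^2\ln K)$ when the best action is unique.

### B. Ordered Environments

Let $q\ge2$ divide $K$, and fix a leaf $a$. The *$q$-step staircase* is the Environment

$$d_k=\frac34-\frac1{2q}\Big\lceil\frac{q\,h(a,k)}K\Big\rceil.$$

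Its reward probabilities lie in $[1/4,3/4]$. If $a$ is the leftmost leaf, they are sorted in decreasing order. The case $q=2$ is the example of Section I.

*Corollary 3:* In the $q$-step staircase,

$$I_{\mathsf F}\asymp\frac1{q^2R},\qquad I_{\mathsf L}\le\frac{CK}{R\ln K},\qquad I_{\mathsf S}\asymp\frac1{q^2R^{1/q}}.$$

For $q=2$ and $K\ge K_0$, we have $I_{\mathsf L}\asymp K/(R\ln K)$.

*Proof:* Put $\delta=1/(2q)$, and suppose that $d_j=3/4-i\delta$ with $i\ge1$. The subtree of height $(i-1)K/q$ containing $a$ has $2^{(i-1)K/q}$ leaves. Each such leaf $k$ satisfies $d_k\ge d_j+\delta$ and $h(j,k)\le iK/q$. Their total weight in (3) is thus at least $R^{-1/q}$, and (4) gives the lower bound for $\mathsf S$. Corollary 2 gives the lower bound for $\mathsf F$.

For both upper bounds, choose $j$ with $h(a,j)=K/q$ and take $x=d_j$. The claims about $\mathsf L$ are Theorems 5 and 6. ■

### C. Number of Iterations at Equal Accuracy

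Fix an Environment with a unique best action, and let the permitted error probability $\epsilon$ tend to $0$. If $I_{\mathsf X}\ge x>0$, then $N=\lceil(2/x)\ln(1/\epsilon)\rceil$ eventually suffices. If $I_{\mathsf X}\le x$, then $N\ge\ln(1/\epsilon)/(2x)$ is eventually necessary, because the error probability is positive at every fixed $N$.

Every run takes at least $N/2$ iterations, and Theorem 3 gives upper bounds that hold with probability tending to $1$. This yields Table II.

**TABLE II. Iterations divided by $\ln(1/\epsilon)$, as $\epsilon\to0$, for large even $K$**

| Environment | $\mathsf F$ | $\mathsf L$ | $\mathsf S$ |
|---|---|---|---|
| $2$-step staircase | $\Theta(R)$ | $\Theta(R\ln K/K)$ | $O(K\sqrt R)$ |
| $K$-step staircase | $\Theta(K^2R)$ | $\Omega(R\ln K/K)$ | $O(K^3)$ |

In the same limit, Corollary 1 shows that $\mathsf S$ never needs more than $CK$ times as many iterations as $\mathsf L$. The second row shows that $\mathsf L$ can need $cR(\ln K)/K^4$ times as many as $\mathsf S$. In this regime, Algorithm 1 of [1] is therefore far from a speed/accuracy limit.

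## VI. Conclusion

The two update rules in [1] define machines with very different high-accuracy behavior. When the best action is unique, the leader-path rule has error exponent at most of order $\log R/(R\log\log R)$ for every order of the leaves, and this bound is sharp. The selected-path rule must sample a subtree before rejecting it. Its exponents are given by (3), and a good order of the leaves can raise them to the order $1/\log^2R$.

These results assume reward probabilities in $[\eta,1-\eta]$, which excludes dummy actions that are never rewarded. They concern the limit $N\to\infty$ at fixed $R$, and they identify orders of magnitude rather than leading constants. They do not predict which rule is faster on the small trees and at the moderate accuracies simulated in [1].
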